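# Deep Product Random Matrices with Conjugate Mixing: From the Sextic Law to Generically Exponential Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the ensemble

$$Q=c_1X_1\cdots X_L+c_2\overline{X_1\cdots X_L}+Z,\qquad L\ge2,$$

built from independent complex Gaussian matrices of proportional dimensions, each with i.i.d. entries that may have nonzero pseudo-variance. For $L=2$, Kanazawa found a sextic equation for the limiting Stieltjes transform of $Q^*Q$ and proposed an extension to longer products. We determine how large the equation must become. For generic pseudo-variances and mixing coefficients, and for all aspect ratios, the Stieltjes transform has algebraic degree exactly

$$2L+2(L-1)^2(L+1)\,3^{L-3}=6,\ 38,\ 278,\ 1738,\ \dots$$

when noise is present, and $L+1+L(L^2-1)3^{L-3}$ when it is absent. No choice of parameters gives a larger degree. In the generic case the Galois group is the full symmetric group, except possibly for finitely many values of one aspect ratio. The degree is at most linear in $L$ without conjugate mixing, and at most quadratic when the factors have zero pseudo-variance.

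## 1 Introduction

Limiting spectra of Gaussian matrix products are usually described by short polynomial equations. For a product of $L$ independent factors, the Stieltjes transform of the squared singular values satisfies an equation of degree $L+1$ (Müller 2002; Burda et al. 2010). Two factors plus noise give the quartic equation of nonlinear random features (Pennington & Worah 2017; Péché 2019). Such equations are the input to the polynomial method for computing spectra (Rao & Edelman 2008).

Complex random features lead to a model in which a product is mixed with its own complex conjugate (Kanazawa 2026b). Kanazawa (2026a) analyzed this model for two factors under a self-averaging assumption. He obtained a sextic equation, which becomes quintic without noise, and named longer products as a direction for further work. General theorems show that Stieltjes transforms of this kind are algebraic (Shlyakhtenko & Skoufranis 2015; Anderson 2014; see also Kargin 2026), but they give no lower bound on the degree.

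The step from four to six might suggest that conjugate mixing remains a mild modification at every depth. We prove that, for generic parameters, the smallest possible degree grows like $L^33^L$, and we compute it exactly. The sextic and quintic equations are therefore generically minimal, and they have no extension whose degree is polynomial in $L$. We know of no earlier determination of this degree for $L\ge3$.

The proof reads the self-consistent equations as a boundary value problem for a chain of birational maps. Two of our techniques come from other subjects. Computing degree growth from the propagation of singularities is familiar in the theory of algebraic entropy (Bellon & Viallet 1999; Halburd 2017). Counting solutions through logarithmic forms and degenerations over Puiseux series is familiar in likelihood geometry (Huh 2013; Agostini et al. 2023).

Section 2 fixes the notation and the model. Section 3 states and proves the main theorem. Section 4 compares it with special cases of lower degree, and Section 5 concludes. Two auxiliary arguments are given in the appendices.

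## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\mathcal N_{\mathbb C}(0,v,\tau)$ for the centered complex Gaussian law with $\mathbb E|\zeta|^2=v$ and pseudo-variance $\mathbb E\zeta^2=\tau$. It is *proper* if $\tau=0$.

The *degree* of an algebraic function $g(z)$ is $[\mathbb C(z,g):\mathbb C(z)]$. This is the least degree in $g$ of a nonzero polynomial relation between $z$ and $g$. For a rational function $f$ on a smooth projective curve, $\deg f$ is its number of poles, counted with multiplicity.

Among $2\times2$ matrices, $J$ is the all-ones matrix, $E_{ij}$ are the matrix units, and $\operatorname{adj}$ is the adjugate. Scalars stand for multiples of the identity.

Let $\mathbb K$ be the field of complex Puiseux series in $t$, with order of vanishing $\nu$ and absolute value $|f|=e^{-\nu(f)}$. An element is *integral* if $|f|\le1$ and a *unit* if $|f|=1$. The *reduction* of an integral element is its value at $t=0$.

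We use *conservation of number* (Griffiths & Harris 1978, Chapter 5) in the following form. Consider a square system of rational equations, regular near $(x,t)=(x_0,0)$. If at $t=0$ it has an isolated zero of multiplicity $\mu$ at $x_0$, then exactly $\mu$ solutions over $\mathbb K$, counted with multiplicity, reduce to $x_0$.

### 2.2 Problem Setup

Fix $L\ge2$. Let $X_\ell\in\mathbb C^{n_{\ell-1}\times n_\ell}$ for $1\le\ell\le L$, and $Z\in\mathbb C^{n_0\times n_L}$, be independent. Their entries are i.i.d. with laws $\mathcal N_{\mathbb C}(0,1/N,\tau_\ell/N)$ and $\mathcal N_{\mathbb C}(0,v/N,\tau_Z/N)$, respectively, where $v\ge0$. Set

$$Q=c_1H+c_2\overline H+Z,\qquad H=X_1\cdots X_L,\qquad c_1,c_2\in\mathbb C. \tag{1}$$

Phases can be absorbed into $c_1$ and $c_2$, so we take $\tau_\ell\in[0,1]$. We let $N\to\infty$ with $n_\ell/N\to\alpha_\ell\in(0,\infty)$ and study

$$g(z)=\lim_{N\to\infty}\frac1{n_L}\operatorname{Tr}(Q^*Q-z)^{-1}.$$

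Write $\mathbb F=\mathbb Q(\alpha_1,\dots,\alpha_{L-1})$. We call the parameters *generic* if $c_1\ne0$ and the numbers

$$\tau_1,\ \dots,\ \tau_L,\ \operatorname{Re}(c_2/c_1),\ \operatorname{Im}(c_2/c_1)$$

are algebraically independent over $\mathbb F$. For any fixed aspect ratios, this holds for Lebesgue-almost every $(\tau,c)$.

## 3 Asymptotic Spectral Analysis

### 3.1 Main Result

Define

$$d_L=1+(L^2-1)3^{L-3},\qquad D=\begin{cases}2+2(L-1)d_L,&v>0,\\ 1+Ld_L,&v=0.\end{cases} \tag{2}$$

**Theorem 1.** *Let $L\ge2$, $\alpha_0,\dots,\alpha_L>0$ and $v\ge0$.*

1. *For generic parameters, $g$ has degree exactly $D$.*
2. *For all parameters, $g$ has degree at most $D$. The values of $(\tau,c)$ at which the degree is smaller lie in a proper real algebraic subset.*
3. *Fix generic parameters and vary only $\alpha_0$. For all but finitely many $\alpha_0$, the Galois group of $g$ over $\mathbb C(z)$ is $S_D$. For those $\alpha_0$, the function $g$ is not expressible by radicals and satisfies no nonzero homogeneous linear differential equation over $\mathbb C(z)$ of order less than $D-1$.*

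For an explicit example, take square matrices, $c_1=1$, $c_2=e^{1+i}$ and $\tau_\ell=e^{-\sqrt{p_\ell}}$, where $p_\ell$ is the $\ell$-th prime. These parameters are generic by the Lindemann–Weierstrass theorem.

### 3.2 Block Pencil and Self-Consistent Equations

Let $\eta_\ell$ multiply the off-diagonal entries of a $2\times2$ matrix by $\tau_\ell$. Let $C=(c_i\overline{c_j})_{i,j=1}^2$.

**Proposition 1.** *The limit $g$ exists almost surely and is the Stieltjes transform of a compactly supported law. There are formal power series $\Xi$ and $A_\ell,B_\ell$ in $1/z$, the latter $2\times2$ matrices, with $\Xi=\alpha_0\alpha_L/z+\cdots$, $B_\ell=O(1/z)$, $A_0=J$ and $B_L=\Xi C$, such that for $1\le\ell<L$,*

$$A_\ell=(\alpha_\ell+M_\ell)\,\eta_\ell A_{\ell-1},\quad B_\ell=(\eta_{\ell+1}B_{\ell+1})(\alpha_\ell+M_\ell),\quad M_\ell=(\eta_\ell A_{\ell-1})B_\ell. \tag{3}$$

*The trace $m=\operatorname{Tr}M_\ell$ does not depend on $\ell$. With $u=m+v\Xi$,*

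$$z=\frac{(\alpha_0+u)(\alpha_L+u)}{\Xi},\qquad u=-\alpha_L(1+zg). \tag{4}$$

*In particular, $\mathbb C(z,g)=\mathbb C(\Xi,m)$.*

*Proof.* We extend the pencil of Kanazawa (2026a) and apply the standard moment method for Gaussian block matrices (Mingo & Speicher 2017, Chapter 9). Put

$$Y_1=(X_1,\overline{X_1}),\qquad Y_\ell=\operatorname{diag}(X_\ell,\overline{X_\ell})\quad(1<\ell<L),\qquad Y_L=\begin{pmatrix}c_1X_L\\ c_2\overline{X_L}\end{pmatrix}.$$

Then $Q=Y_1\cdots Y_L+Z$. Index blocks by $\ell$ and $\ell'$ for $0\le\ell\le L$, with $0'=0$ and $L'=L$. Let $\mathcal Y$ contain $Y_\ell$ at $(\ell-1,\ell)$, $Y_\ell^*$ at $(\ell',(\ell-1)')$, $Z$ at $(0,L)$ and $Z^*$ at $(L,0)$. Let $\Delta$ be the identity with its $(L,L)$ block multiplied by $z$.

The matrix $G=(\Delta-\mathcal Y)^{-1}$ satisfies $G_{LL}=(z-Q^*Q)^{-1}$. Every cycle of blocks passes through $L$, so each coefficient of $G$ in powers of $1/z$ is a finite sum of words.

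Write all matrices as linear combinations of independent real Gaussian matrices with entry variance $1/N$. By Wick's formula, $N^{-1}\mathbb E\operatorname{Tr}$ of a word converges to a sum over the noncrossing pairings that match each letter with its transpose. Each free index in layer $\ell$ contributes $\alpha_\ell$. The variances are $O(N^{-2})$, and the limiting moments grow at most exponentially. This proves the first assertion.

Let $a,b,A_\ell,B_\ell$ be the coefficientwise limits of $N^{-1}$ times the partial traces of $G_{00},G_{LL},G_{\ell'\ell},G_{\ell\ell'}$. Put $A_0=aJ$ and $B_L=bC$. Splitting each pairing at the partner of its first letter gives

$$\begin{pmatrix}*&B_\ell\\A_\ell&*\end{pmatrix}=\alpha_\ell\begin{pmatrix}1&-\eta_{\ell+1}B_{\ell+1}\\-\eta_\ell A_{\ell-1}&1\end{pmatrix}^{-1},$$

$$a\bigl(1-vb-\operatorname{Tr}(J\eta_1B_1)\bigr)=\alpha_0,\qquad b\bigl(z-va-\operatorname{Tr}(C\eta_LA_{L-1})\bigr)=\alpha_L.$$

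Block inversion yields (3), and also $M_\ell=A_\ell\,\eta_{\ell+1}B_{\ell+1}$. Since $\operatorname{Tr}(A\,\eta_\ell B)=\operatorname{Tr}((\eta_\ell A)B)$, the trace $m$ is the same for all $\ell$.

With $\Xi=ab$, the scalar equations read $a=\alpha_0+u$ and $zb=\alpha_L+u$. As $b=-\alpha_Lg$, this is (4). Finally, replace $(A_\ell,B_\ell)$ by $(A_\ell/a,aB_\ell)$. ∎

### 3.3 The Spectral Curve

Assume that the parameters are generic. Dividing $Q$ by $c_1$ only rescales $z$, $g$ and $v$, so we may write

$$C=C(s,s')=\begin{pmatrix}1&s\\s'&ss'\end{pmatrix}.$$

From here until Section 3.5 we use only that $\tau_1,\dots,\tau_L,s,s'$ are algebraically independent over $\mathbb F$.

A *state* is a pair of $2\times2$ matrices $A=(a_{ij})$ and $B=(b_{ij})$. Define the *edge* and *node* maps

$$\mathsf E_\ell(A,B)=(\eta_\ell A,\eta_\ell^{-1}B),\qquad \mathsf N_\ell(A,B)=(KA,BK^{-1}),\quad K=\alpha_\ell+AB. \tag{5}$$

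The node map is defined where $h_\ell=\det K\ne0$. A *trajectory* starts from a state $(J,B)$ and applies $\mathsf E_1,\mathsf N_1,\mathsf E_2,\dots,\mathsf N_{L-1},\mathsf E_L$ in turn. Equations (3) describe the trajectories whose final $B$ equals $\Xi C$.

Put $p_{ij}=a_{ij}b_{ji}$. The *margins* of a state are

$$\rho_i=p_{i1}+p_{i2}=(AB)_{ii},\qquad \kappa_j=p_{1j}+p_{2j}=(BA)_{jj}.$$

Edges preserve each $p_{ij}$, and nodes preserve $AB$ and $BA$. The margins are therefore constant along a trajectory, and $\rho_1+\rho_2=\kappa_1+\kappa_2=m$.

If $(A',B')=\mathsf N_\ell(A,B)$, $\alpha=\alpha_\ell$ and $\beta=\alpha+m$, the Cayley–Hamilton theorem gives

$$\begin{aligned}h_\ell&=\alpha\beta+\det AB,\\ A'&=\alpha A+ABA=\beta A-(\det A)\operatorname{adj}B,\\ B&=\alpha B'+B'A'B'=\beta B'-(\det B')\operatorname{adj}A'.\end{aligned} \tag{6}$$

When $A$ is invertible, we also have

$$B'=A^{-1}-\alpha A'^{-1},\qquad p'_{11}=a'_{11}(A^{-1})_{11}-\frac{\alpha\,a'_{11}a'_{22}}{h_\ell\det A}. \tag{7}$$

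**Lemma 1.** *For nonzero complex $\alpha_1,\dots,\alpha_{L-1}$, the trajectories ending in a multiple $\Xi C$ form a smooth irreducible curve $\mathcal C$. At the point $o$ where $B=0$, both $\Xi$ and $m$ have simple zeros.*

*Proof.* Let $\Psi$ send the initial $B$ to the matrix $B$ obtained after $\mathsf N_{L-1}$. This map is regular on a Zariski-open neighborhood of $0\in\mathbb C^4$ and is defined over $\mathbb F'=\mathbb F(\tau_1,\dots,\tau_{L-1})$. It vanishes only at $0$, where its differential is invertible.

After blowing up $0$, it induces a morphism to $\mathbb P^3$ for which the exceptional divisor is a section. The generic fiber is a smooth irreducible curve with a rational point, so it is geometrically irreducible. The point $[\eta_LC]=[1:\tau_Ls:\tau_Ls':ss']$ is generic over $\mathbb F'$, and its fiber is $\mathcal C$. Near $o$, the function $\Xi$ is a coordinate and

$$m=\alpha_1\cdots\alpha_{L-1}\bigl(1+ss'+\tau_1\cdots\tau_L(s+s')\bigr)\,\Xi+O(\Xi^2).\qquad∎$$

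The next identity controls the behavior of trajectories at infinity. Write $\pi_\ell$ for the value of $p_{12}+p_{21}$ at the edge $\mathsf E_\ell$.

**Lemma 2.** *Consider a trajectory over a field, ending in $\Xi C(s,s')$ with $\Xi\ne0$. For every derivation $\partial$ of that field,*

$$\sum_{\ell=1}^{L-1}\alpha_\ell\frac{\partial h_\ell}{h_\ell}=(L-2)\partial m+2\sum_{\ell=1}^{L-1}\partial\alpha_\ell+m\frac{\partial\Xi}\Xi+\rho_2\frac{\partial s}s+\kappa_2\frac{\partial s'}{s'}+\sum_{\ell=1}^L\pi_\ell\frac{\partial\tau_\ell}{\tau_\ell}. \tag{8}$$

*Proof.* The quantity $\theta=\operatorname{Tr}(B\,\partial A)$ vanishes initially. An edge adds $\pi_\ell\,\partial\tau_\ell/\tau_\ell$ to it. A node adds

$$\operatorname{Tr}(ABK^{-1}\partial K)=\partial m+2\partial\alpha_\ell-\alpha_\ell\,\partial h_\ell/h_\ell.$$

In the final state,

$$\theta=\partial m-\operatorname{Tr}(A\,\partial B)=\partial m-m\,\partial\Xi/\Xi-\rho_2\,\partial s/s-\kappa_2\,\partial s'/s'.$$

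Comparing the two expressions proves (8). ∎

**Lemma 3.** *Consider a trajectory over $\mathbb K$ ending in a nonzero multiple of $C(s,s')$ or $C(s/t,s'/t)$. Suppose that $\tau_1,\dots,\tau_L,s,s'\in\mathbb C$ are algebraically independent over $\mathbb Q$, and that $m$ and the $\alpha_\ell$ are integral. Then every $h_\ell$ is integral, and so are the following quantities in every state:*

$$p_{ij},\qquad U=a_{11}a_{22}b_{12}b_{21},\qquad V=a_{12}a_{21}b_{11}b_{22}.$$

*Proof.* A derivation of $\mathbb C$ can take arbitrary values on an algebraically independent set. Acting on coefficients, it extends to a derivation of $\mathbb K$ with $\partial t=0$ and $|\partial f|\le|f|$. Apply (8) to derivations that move just one of $\tau_1,\dots,\tau_L,s,s'$. This shows that $\pi_\ell$, $\rho_2$ and $\kappa_2$ are integral. Together with $m$, they determine the $p_{ij}$ linearly.

Next,

$$UV=p_{11}p_{12}p_{21}p_{22},\qquad U+V=p_{11}p_{22}+p_{12}p_{21}-\det AB.$$

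Thus $\det AB$ is integral if and only if both $U$ and $V$ are. The former property holds initially and is preserved by nodes. The latter is preserved by edges. Both therefore hold throughout, and (6) gives the claim for $h_\ell$. ∎

**Proposition 2.** *Let $d=\deg m$ on the smooth completion of $\mathcal C$. The degree of $g$ is $2+2(L-1)d$ if $v>0$, and $1+Ld$ if $v=0$.*

*Proof.* Expanding in a local coordinate $t$ at any point of the completed curve gives a trajectory over $\mathbb K$. At a pole of $m$, apply (8) with $\partial=t\,d/dt$, divide by $m$ and reduce. The result is

$$\nu(\Xi)=-(L-2)\,\nu(m). \tag{9}$$

We claim that $o$ is the only zero of $\Xi$ at which $m$ is finite. At such a zero, put $\langle A\rangle=\max(|a_{11}a_{22}|,|a_{12}a_{21}|)$. Lemma 3 gives $\langle A\rangle\langle B\rangle\le1$ in every state. By (6),

$$a'_{11}a'_{22}=\beta^2a_{11}a_{22}-\beta(p_{11}+p_{22})\det A+b_{11}b_{22}(\det A)^2.$$

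There is an analogous formula for $a'_{12}a'_{21}$, so $\langle A'\rangle\le\langle A\rangle$. In the same way, $\langle B\rangle\le\langle B'\rangle$. Hence $|\det A|\le1$ and $|\det B|\le|\Xi|^2$ throughout.

Let $\mathsf a$ and $\mathsf b$ be the largest absolute values of the entries of all the $A$'s and all the $B$'s. Reading (6) forward and backward gives

$$\mathsf a\le\max(1,\mathsf b),\qquad \mathsf b\le\max(|\Xi|,|\Xi|^2\mathsf a).$$

Since $|\Xi|<1$, it follows that $\mathsf b\le|\Xi|$. The initial $B$ vanishes at the point, which proves the claim.

Consequently $o$ is the only point where $(\Xi,m)=(0,0)$, and the map $(\Xi,m)$ is unramified there. This map is therefore birational onto its image. The series in Proposition 1 give a nonconstant point of $\mathcal C$, so the function field of $\mathcal C$ is $\mathbb C(\Xi,m)=\mathbb C(z,g)$. The degree of $g$ thus equals $\deg z$.

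By the claim and (9), $\deg\Xi=1+(L-2)d$, and $\Xi$ has no pole in common with $m$. Formula (4) now shows that $z$ has a simple pole at $o$ and poles of total order $Ld$ at the poles of $m$. If $v=0$, it has no others. If $v>0$, it also has the poles of $\Xi$, with the same orders. Adding these contributions proves the proposition. ∎

### 3.4 Counting Trajectories by Degeneration

Fix a value of $m$ that is transcendental over $\mathbb F(\tau_1,\dots,\tau_L,s,s')$. By Lemma 1, the points of $\mathcal C$ with this value of $m$ are simple solutions of the defining equations, and there are $d$ of them.

The exponential growth comes from the following lemma, proved in Appendix A. Write $q=a_{12}a_{21}/(a_{11}a_{22})$.

**Lemma 4.** *Let a state depend polynomially on $w\in\mathbb C$, with constant margins and $\operatorname{Tr}AB=m$. Suppose that $p_{11}$ has degree one in $w$ and that $q\to1$ as $w\to\infty$. Apply a stretch of the chain (5) that begins and ends with an edge and contains $k\ge0$ nodes. Assume that no margin equals $-\alpha_\ell$ at any of these nodes.*

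*On the set of $w$ where all these maps are defined, each of the following functions of the resulting state has exactly $3^k$ zeros, counted with multiplicity:*

- *(a) $(AB)_{21}$, if initially $a_{21}/a_{11}$ is a nonzero constant;*
- *(b) $(BA)_{12}$, if initially $a_{12}/a_{11}$ is a nonzero constant;*
- *(c) $\det B$, if initially $a_{11}a_{22}$ has degree one.*

**Proposition 3.** *For all positive $\alpha_1,\dots,\alpha_{L-1}$, we have $d=d_L$.*

*Proof.* In Steps 1–4, the $\alpha_\ell$ are any distinct nonzero complex numbers. Replace $(s,s')$ by $(s/t,s'/t)$. This preserves algebraic independence, so there are still $d$ solutions over $\mathbb K$, all simple. With $T=\operatorname{diag}(1,t)$, the final condition becomes $B=\Xi\,T^{-1}CT^{-1}$.

**Step 1. Classification of the solutions.** For invertible diagonal $R$ and $S$, the rescaling

$$(A,B)\mapsto(R^{-1}AS^{-1},\,SBR)$$

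commutes with (5) and preserves all $p_{ij}$ and $h_\ell$. The initial state is integral by Lemma 3. We follow the trajectory and rescale whenever this is needed to keep the state integral.

No rescaling is needed at an edge, or at a node where $h_\ell$ is a unit. Call a node a *cut* if $|h_\ell|<1$. At a cut, $\det AB$ is a unit by (6), so $A^{-1}$ is integral. Lemma 3 and (7) give

$$|a'_{11}a'_{22}|,\ |a'_{12}a'_{21}|\le|h_\ell|=|\det A'|.$$

Since $\operatorname{Tr}K=2\alpha_\ell+m$ is a unit, some entry of $A'=KA$ is a unit. If it is $a'_{11}$, choose $x$ with $|x|=\max(|a'_{21}|,|h_\ell|)$, and put $R=\operatorname{diag}(1,x)$ and $S=\operatorname{diag}(1,h_\ell/x)$. The other positions are treated symmetrically. In each case $R$ and $S$ are integral, and the rescaled state satisfies

$$(\alpha_\ell+AB)A=R\hat AS,\qquad \hat B=SA^{-1}R-\alpha_\ell\hat A^{-1}. \tag{10}$$

Both $\hat A$ and $\hat B$ are integral with unit determinant.

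If $R_{rr}$ is not a unit, then row $r$ of $K$ reduces to zero, so $\rho_r$ reduces to $-\alpha_\ell$. The $\alpha_\ell$ are distinct and $\rho_1+\rho_2=m$ is transcendental over $\mathbb F$. Hence this happens for at most one pair $(\ell,r)$. The same argument applies to $S$ and the $\kappa_r$.

Suppose that there is at least one cut. The rescaled final $B$ is singular. If one of its entries were not a unit, its reduction would have a zero row or column. By (6), this would propagate backward to the last cut, where $\det\hat B$ is a unit. So all its entries are units.

Comparison with $\Xi\,T^{-1}CT^{-1}$ now shows that, up to unit rescalings, $R=T$ at exactly one node $i$ and $S=T$ at exactly one node $j$, while all other $R$ and $S$ equal $1$. We say that the solution has *type* $(i,j)$. The type is determined by the reductions $-\alpha_i$ and $-\alpha_j$ of $\rho_2$ and $\kappa_2$.

**Step 2. There is one solution without cuts.** For such a solution all states are integral, and the final $B$ reduces to a multiple of $E_{22}$. By (6), the initial $B$ reduces to $mE_{22}$.

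Conversely, the complex trajectory starting from $(J,mE_{22})$ has $h_\ell=\alpha_\ell(\alpha_\ell+m)\ne0$, and every $B$ along it is a nonzero multiple of $E_{22}$. Linearize the last equation of (6) along this trajectory. It expresses $(b_{11},b_{12},b_{21})$ through $(b'_{11},b'_{12},b'_{21})$ by a triangular matrix with diagonal $(\alpha,\beta,\beta)$.

The final ratios $(b_{11},b_{12},b_{21})/b_{22}$ are therefore local coordinates on the space of initial matrices with $\operatorname{Tr}JB=m$. Exactly one solution over $\mathbb K$ reduces to this trajectory.

**Step 3. The limiting system of type $(i,j)$.** Take as unknowns the initial $B$, subject to $\operatorname{Tr}JB=m$, and the matrix $\hat A$ at each cut. Impose (10) at the cuts, with $R$ and $S$ as in Step 1, and require the final $B$ to be a multiple of $C$. Work on the open set where $A$ and $\hat A$ are invertible at the cuts, the other $h_\ell$ are nonzero, and the final $B$ is nonzero.

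This square system is regular at $t=0$. By Step 1 and conservation of number, the number of solutions of type $(i,j)$ equals the number of solutions at $t=0$, counted with multiplicity, provided the latter are finite in number. We therefore set $T=E_{11}$.

The margins are still conserved across a cut. Indeed,

$$AB=R\hat ASA^{-1}-\alpha_\ell\quad\text{and}\quad\hat A\hat B=\hat ASA^{-1}R-\alpha_\ell$$

have the same diagonal, and so do $BA$ and $\hat B\hat A$. Hence

$$(\rho_1,\rho_2)=(m+\alpha_i,-\alpha_i),\qquad(\kappa_1,\kappa_2)=(m+\alpha_j,-\alpha_j).$$

These margins are nonzero and satisfy the hypothesis of Lemma 4 at every uncut node. Invertibility of $A$ at a cut is automatic, since there $\det AB=-\alpha\beta\ne0$.

Now relax the final condition to $\det B=0$. A singular $B$ with nonzero margins has no zero entry. The group $(\mathbb C^*)^2$ acts on the relaxed system. It scales the second row of $\hat A$ at node $i$ and the second column of $\hat A$ at node $j$, and rescales the later states accordingly. The condition $B\propto C$ is a global slice for this action. Any other global slice is isomorphic to it, including multiplicities, and can be used for the count.

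**Step 4. The number of solutions of each type.** First let $i<j$, and use the slice on which $\det\hat A=1$ at both cuts. The equations at node $i$ fix the first row of $\hat A$ and require

$$\rho_2=-\alpha_i,\qquad(AB)_{21}=0.$$

Those at node $j$ fix the first column of $\hat A$ and require

$$\kappa_2=-\alpha_j,\qquad(BA)_{12}=0.$$

The margins confine the initial $B$ to a line, and the system can be solved in three stages.

- By Lemma 4(a), the equation $(AB)_{21}=0$ at node $i$ has $3^{i-1}$ solutions on this line.
- For each of them, both entries of the fixed row of $\hat A$ are nonzero, since otherwise some $\kappa_r$ would equal $-\alpha_i$. The second row runs over the line $\det\hat A=1$. On this line $\hat a_{11}\hat a_{22}$ has degree one and $q\to1$. By (10), $p_{11}$ also has degree one. Lemma 4(b) gives $3^{j-i-1}$ solutions of $(BA)_{12}=0$ at node $j$.
- For each of these, the second column of $\hat A$ at node $j$ runs over a line with the same properties. Lemma 4(c) gives $3^{L-1-j}$ solutions of the final equation $\det B=0$.

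Multiplicities multiply in a triangular system, so the total is $3^{L-3}$. The case $i>j$ follows from the symmetry $(A,B)\mapsto(A^\top,B^\top)$.

Now let $i=j$. The equations at the cut are $a'_{21}=a'_{22}=a'_{12}=0$ and $\hat a_{11}=a'_{11}$, where $A'=KA$. The first two are again equivalent to $\rho_2=-\alpha_i$ and $(AB)_{21}=0$.

These imply $a_{21}\ne0$. Otherwise $A$ and $B$ would both be upper triangular. That property is preserved by the maps (5) and their inverses, and it fails initially. Modulo the first two equations,

$$\alpha_i+\kappa_2=(A^{-1}A')_{22}=-a_{21}a'_{12}/\det A,$$

so the third is equivalent to $\kappa_2=-\alpha_i$. Lemma 4(a) again gives $3^{i-1}$ initial states.

For each of them $\hat a_{11}\ne0$, because $K\ne0$. Also $\hat a_{21}\ne0$, since otherwise all later states would be upper triangular and the final $B$ would have a zero entry. We may thus use the slice $\hat a_{21}=\det\hat A=1$. This is the line

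$$\hat a_{12}=w,\qquad \hat a_{11}\hat a_{22}=1+w.$$

Lemma 4(c) gives $3^{L-1-i}$ solutions on it, for a total of $3^{L-2}$.

Summing over all cases,

$$d=1+(L-1)(L-2)3^{L-3}+(L-1)3^{L-2}=d_L.$$

**Step 5. Coinciding aspect ratios.** Let the $\alpha_\ell$ be arbitrary positive numbers, and restore the original $s$ and $s'$. The count just obtained is an algebraic statement. It therefore applies over $\mathbb K$ to the distinct values $\alpha_\ell+\ell t$ and gives $d_L$ solutions.

For each solution, Lemma 3 gives $\nu(h_\ell)\ge0$. Reducing (8) with $\partial=t\,d/dt$ gives

$$\sum_\ell\alpha_\ell\,\nu(h_\ell)=m\,\nu(\Xi).$$

The orders are rational and $m\notin\mathbb F$, so both sides vanish. Positivity of the $\alpha_\ell$ then forces every $h_\ell$ to be a unit.

Each solution is thus integral and reduces to a solution for the original aspect ratios. Those solutions are simple, so reduction is a bijection. Hence $d=d_L$. ∎

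### 3.5 Proof of the Main Theorem

Part 1 of Theorem 1 follows from Propositions 2 and 3.

For part 2, recall from the proof of Proposition 1 that the coefficients of $g$ at infinity are polynomials in the $\tau_\ell$ and the real and imaginary parts of $c_1,c_2$. These polynomials are defined over $\mathbb Q(\alpha_0,\dots,\alpha_L,v)$. Choose a parameter point whose coordinates are algebraically independent over this field. At that point, $g$ satisfies a polynomial relation of degree $D$ in $g$ and some degree $e$ in $z$.

The existence of a nonzero relation of bidegree at most $(D,e)$ is equivalent to the vanishing of all maximal minors of a linear system. The minors vanish at the chosen point, so they vanish identically. This proves the upper bound for all parameters.

If the degree at some point is less than $D$, the minimal polynomial divides such a relation and has bidegree at most $(D-1,e)$. This is again an algebraic condition, and it fails at the chosen point.

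Part 3 is proved in Appendix B. ∎

## 4 Special Cases and Reductions

**Two factors.** For $L=2$ and $\alpha_1=1$, equation (3) gives

$$m=\frac{T_1\Xi-2T_2\Xi^2}{1-T_1\Xi+T_2\Xi^2},$$

where $T_1$ and $T_2$ are the trace and determinant of $(\eta_1J)(\eta_2C)$. Together with (4), this is the sextic equation of Kanazawa (2026a), up to the normalization of $Q^*Q$.

**One channel, or proper factors.** On any curve whose function field contains $\Xi$ and $m$, counting poles in (4) gives

$$\deg z\le2\deg m+2\deg\Xi.$$

Put $P(x)=\prod_{\ell=1}^{L-1}(\alpha_\ell+x)$.

- Suppose that $c_2=0$ and $c_1\ne0$. Then (3) reduces to $m=|c_1|^2\Xi P(m)$. Thus $\deg m=1$ and $\deg\Xi=L-1$, and $g$ has degree at most $2L$.
- Suppose that all $\tau_\ell=0$ and $c_1c_2\ne0$. Then (3) reduces to $m=\rho_1+\rho_2$ with $\rho_i=|c_i|^2\Xi P(\rho_i)$. In the field $\mathbb C(\rho_1,\rho_2)$ this gives $\deg\Xi\le(L-1)^2$. Eliminating $\Xi$ and $\rho_2$ gives $\deg m\le L$. Hence $g$ has degree at most $2(L^2-L+1)$.

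Exponential growth therefore needs both conjugate mixing and nonzero pseudo-variance. Table 1 compares the cases.

**Table 1.** Degree of the Stieltjes transform.

| Model | $L=2$ | $3$ | $4$ | $5$ | $10$ |
|---|---:|---:|---:|---:|---:|
| One channel (upper bound) | 4 | 6 | 8 | 10 | 20 |
| Proper factors (upper bound) | 6 | 14 | 26 | 42 | 182 |
| Generic, $v=0$ (exact) | 5 | 28 | 185 | 1,086 | 2,165,141 |
| Generic, $v>0$ (exact) | 6 | 38 | 278 | 1,738 | 3,897,254 |

## 5 Conclusions

The $2\times2$ self-consistent equations of the conjugate-mixing ensemble extend to every depth with only $O(L)$ unknowns. For generic parameters, however, any scalar polynomial equation for the Stieltjes transform has degree at least $D$, which grows like $L^33^L$. This bound is attained.

The lower bound does not cover special parameter families such as $\tau_1=\dots=\tau_L\in(0,1)$. For them Theorem 1 gives only the upper bound. In that family the alternating products in Appendix A can equal $1$, so the pole count changes. The exact degree there remains open.

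## Appendix A. Tripling of the Number of Poles

We prove Lemma 4. At a given stage, call $w\in\mathbb P^1$ *exceptional* if $w=\infty$ or if one of the preceding node maps is undefined at $w$. At all other points the state is finite. We show by induction that:

1. the exceptional points are exactly the poles of $p_{11}$;
2. after the edge $\mathsf E_\ell$, the value of $q$ at each exceptional point is a nonempty alternating product $\tau_\ell^2\tau_{\ell-1}^{-2}\tau_{\ell-2}^2\cdots$, and so differs from $0$, $1$ and $\infty$;
3. at finite exceptional points, all entries of $A$ have the same order, while at $\infty$ the differences between their orders keep their initial values.

These statements hold after the first edge, since an edge preserves $p_{11}$ and multiplies $q$ by $\tau_\ell^2$.

Because the margins are constant, $p_{11}\sim p_{22}\sim-p_{12}\sim-p_{21}$ at a pole. Moreover,

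$$\det AB=(1-q)\left(p_{11}p_{22}-\frac{p_{12}p_{21}}q\right). \tag{11}$$

Wherever $q\ne0,1,\infty$, the pole order of $\det AB$ is therefore twice that of $p_{11}$. Suppose that $p_{11}$ has $r$ poles before a node. Then $h_\ell$ has $2r$ poles and hence $2r$ zeros. None of these zeros is yet exceptional.

**Old poles.** By (6),

$$\frac{a'_{11}}{a_{11}}=\beta+(q-1)p_{22},\qquad \frac{a'_{12}}{a_{12}}=\beta+(q^{-1}-1)p_{21},$$

and likewise with the indices $1$ and $2$ exchanged. At a pole of $p_{11}$ of order $e$, all four ratios have poles of order $e$, and $q'$ takes the value $1/q$. Since $\det A'B'=\det AB$, equation (11) shows that $p'_{11}$ again has a pole of order $e$.

**New poles.** At a zero of $h_\ell$, we have $\det AB=-\alpha\beta\ne0$, so $A$ is invertible. The singular matrix

$$A'=(\alpha+AB)A=A(\alpha+BA)$$

has no zero row or column, because no margin equals $-\alpha$. All its entries are thus nonzero, and $q'=1$. By (7), $p'_{11}$ has a pole whose order equals that of the zero of $h_\ell$.

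This completes the induction and shows that each node replaces $r$ by $3r$. At the end of the stretch, $r=3^k$.

For (a) and (b), use

$$(AB)_{21}=\frac{a_{21}}{a_{11}}\Bigl(p_{11}+\frac{p_{12}}q\Bigr),\qquad (BA)_{12}=\frac{a_{12}}{a_{11}}\Bigl(p_{11}+\frac{p_{21}}q\Bigr).$$

By statements 2 and 3, the relevant function has the same poles as $p_{11}$, with the same orders. It therefore has $3^k$ zeros, all nonexceptional.

For (c), let $\omega$ be the sum of the orders of $1/(a_{11}a_{22})$ over the exceptional points. Initially $\omega=r=1$. A node increases $\omega$ by $2r$ at the old poles and by nothing at the new ones. Hence $\omega=r$ throughout. The orders of

$$\det B=\frac{\det AB}{(1-q)\,a_{11}a_{22}}$$

at the exceptional points then sum to $-2r+\omega=-3^k$. This function is finite elsewhere, so it has $3^k$ nonexceptional zeros. ∎

## Appendix B. The Galois Group

We prove part 3 of Theorem 1. Put $x=(\alpha_L+u)/\Xi$ and $y=ux$. These functions generate the function field of $\mathcal C$, and they do not depend on $\alpha_0$. They map $\mathcal C$ birationally onto an irreducible plane curve $\Gamma$. By (4),

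$$z=y+\alpha_0x.$$

Since $\deg z=D$ for every $\alpha_0>0$, the curve $\Gamma$ has degree $D\ge5$.

We use the classical monodromy theorem: for an irreducible complex plane curve of degree $D$, the monodromy group of its intersection with a general line is $S_D$ (Arbarello et al. 1985, Chapter III, §1). The intersection of $\Gamma$ with $y+\lambda x=z$ thus has Galois group $S_D$ over $\mathbb C(\lambda,z)$.

Its group over $\overline{\mathbb C(\lambda)}(z)$ is a normal subgroup of $S_D$. For all but finitely many complex $\lambda$, this subgroup is the monodromy group of the function $y+\lambda x$.

All but finitely many tangent lines of $\Gamma$ have one simple tangency and meet $\Gamma$ transversally at smooth points elsewhere. The slope of the tangent is nonconstant, so such a line exists for all but finitely many $\lambda$. It contributes a transposition. A normal subgroup of $S_D$ that contains a transposition is $S_D$ itself.

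As $D\ge5$, the group is not solvable, so $g$ is not expressible by radicals. Finally, the complex span of the $D$ distinct conjugates of $g$ is a quotient of the permutation representation on which $S_D$ acts nontrivially. It has dimension at least $D-1$. A homogeneous linear differential equation for $g$ over $\mathbb C(z)$ is satisfied by all the conjugates, so its order is at least $D-1$. ∎
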